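# Kernel Mean Matching Bounds by Rounding to a Sign

Claude

*Autonomous unpublished manuscript*

Given a training sample reweighted so that its feature mean is close to that of a test sample, we ask how well the reweighted training loss estimates the test loss. Gretton et al. [2009] answer this with a transductive bound, proved by McDiarmid's inequality, symmetrization and a Rademacher estimate. We give a short proof that needs none of these and cites no concentration inequality. Its one idea is to round a bounded random vector to a biased sign, after which Hoeffding's scalar argument runs unchanged in feature space. The result is also stronger: the factor $2+\sqrt{2\log(2/\delta)}$ becomes $\sqrt{2\log(2/\delta)}$. The same argument bounds the distance between reweighted feature means.

## 1 Introduction

Suppose that labeled training data $(x_i^{\rm tr},y_i^{\rm tr})$, $i\le n_{\rm tr}$, are drawn independently from a distribution $\mathrm P_{\rm tr}$ on $\mathcal X\times\mathcal Y$, while predictions are needed at points $x_j^{\rm te}$, $j\le n_{\rm te}$, drawn from another distribution $\mathrm P_{\rm te}$. We relate the two by the *covariate shift* condition [Shimodaira, 2000].

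**Assumption 1** *The distributions $\mathrm P_{\rm tr}$ and $\mathrm P_{\rm te}$ have a common conditional distribution $\mathrm P(y|x)$.*

Kernel mean matching (KMM) [Huang et al., 2007, Gretton et al., 2009] corrects for the shift by weighting the training points so that the two samples have nearly the same mean in a Hilbert space. Its main guarantee is Corollary 1.9 of Gretton et al. [2009], which we take as the main theorem of that chapter. (Statement numbers of the form 1.x always refer to the chapter.) In notation recalled below, it says that with probability at least $1-\delta$ the error of the reweighted risk estimate is uniformly at most

$$\frac{\big(2+\sqrt{2\log(2/\delta)}\big)CR}{\sqrt M}+C\epsilon. \tag{1}$$

The difficulty is to bound the norm of a sum of independent vectors minus its mean. The shortest earlier route we know to the constants in (1) has two stages: bound the expected norm, then invoke McDiarmid's inequality [Boucheron et al., 2013, Example 6.3]. There are also one-stage arguments, based on the hyperbolic cosine of the norm [Pinelis, 1994, Juškevičius and Šileikis, 2026]. These require bounds on the *centered* summands. Centering costs a factor of two, so applying them directly does not recover (1).

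We give a one-stage argument that avoids this loss. The hyperbolic cosine is Pinelis's device, and comparison with a fair sign appears in Juškevičius and Šileikis [2026, Lemma 6]. Our contribution is to allow the sign to be biased and to absorb its bias by a projection.

Section 2 fixes notation. Section 3 states the deviation bound and applies it to feature means. Section 4 deduces the main theorem, and Section 5 compares the argument with earlier ones. The remaining proofs are in Section 7. The whole proof of the main theorem consists of Lemma 3, Lemma 4 and the identity (7).

## 2 Sample Reweighting

For a loss $l(x,y,\theta)$, write $l(x,\theta):=\mathbf E_{y|x}\,l(x,y,\theta)$. By Assumption 1 this function is the same for training and test data. Given a nonzero weight vector $\beta\in\mathbb R^{n_{\rm tr}}$, the error we wish to control is

$$\Delta(\theta):=\frac1{n_{\rm tr}}\sum_{i=1}^{n_{\rm tr}}\beta_i\,l(x_i^{\rm tr},y_i^{\rm tr},\theta)-\mathbf E_{y|x}\Big[\frac1{n_{\rm te}}\sum_{j=1}^{n_{\rm te}}l(x_j^{\rm te},y_j^{\rm te},\theta)\Big].$$

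As in KMM, the weights may depend on all training and test covariates, but not on the labels. The *effective sample size* is $M:=n_{\rm tr}^2/\|\beta\|_2^2$.

Throughout, $\delta\in(0,1)$, Hilbert spaces are real and nonzero, and kernels are jointly measurable. Our random vectors are bounded functions of the observations whose inner products, with each other and with fixed vectors, are jointly measurable. The mean $\mathbf EZ$ is defined by $\langle w,\mathbf EZ\rangle=\mathbf E\langle w,Z\rangle$ for all $w$. Separability is not needed.

## 3 Distribution Matching

### 3.1 Population means

For a feature map $\Phi$, let $\mu(\mathrm P):=\mathbf E_{x\sim\mathrm P}\Phi(x)$. A continuous kernel $\langle\Phi(x),\Phi(x')\rangle$ on a compact metric space $\mathcal X$ is *universal* if the functions $\langle w,\Phi(\cdot)\rangle$ are uniformly dense in $C(\mathcal X)$. The motivation for matching means is Theorem 1.2 of the chapter.

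**Theorem 2** *For a universal kernel, $\mu$ is a bijection from the Borel probability measures on $\mathcal X$ onto the marginal polytope, that is, the set of all feature means.*

The finite sample bounds do not use this result. For completeness, Section 7 gives a condensed form of the standard density argument, for which we claim no novelty.

### 3.2 Deviations in feature space

The following lemma is the key step. It says that replacing a bounded vector by its mean inside $\cosh\|\cdot\|$ costs only the usual Hoeffding factor.

**Lemma 3** *Let $Z$ be a random vector in a Hilbert space with $\|Z\|\le c$. For every fixed vector $u$,*

$$\mathbf E\cosh\|u+Z\|\le e^{c^2/2}\cosh\|u+\mathbf EZ\|. \tag{2}$$

Applying it once per summand gives a deviation bound. Both lemmas are proved in Section 7.

**Lemma 4** *Let $Z_1,\dots,Z_n$ be independent random vectors in a Hilbert space with $\|Z_i\|\le c_i$, and put $\sigma^2:=\sum_i c_i^2$. With probability at least $1-\delta$,*

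$$\Big\|\sum_{i=1}^n(Z_i-\mathbf EZ_i)\Big\|\le\sigma\sqrt{2\log(2/\delta)}. \tag{3}$$

As a first application we obtain Lemmas 1.5 and 1.10, with the additive constant removed from their factor $1+\sqrt{2\log(2/\delta)}$.

**Corollary 5** *Suppose that $d\mathrm P_{\rm te}(x)=\beta(x)\,d\mathrm P_{\rm tr}(x)$ with $0\le\beta(x)\le B$, and that $\|\Phi(x)\|\le R$ for all $x$. For independent iid training and test samples, each of the following holds with probability at least $1-\delta$:*

$$\Big\|\frac1{n_{\rm tr}}\sum_i\beta(x_i^{\rm tr})\Phi(x_i^{\rm tr})-\mu(\mathrm P_{\rm te})\Big\|\le RB\sqrt{\frac{2\log(2/\delta)}{n_{\rm tr}}}, \tag{4}$$

$$\Big\|\frac1{n_{\rm tr}}\sum_i\beta(x_i^{\rm tr})\Phi(x_i^{\rm tr})-\frac1{n_{\rm te}}\sum_j\Phi(x_j^{\rm te})\Big\|\le R\sqrt{2\Big(\frac{B^2}{n_{\rm tr}}+\frac1{n_{\rm te}}\Big)\log\frac2\delta}. \tag{5}$$

**Proof:** The vectors $\beta(x_i^{\rm tr})\Phi(x_i^{\rm tr})/n_{\rm tr}$ have norm at most $BR/n_{\rm tr}$, and their means add up to $\mu(\mathrm P_{\rm te})$. Lemma 4 gives (4). For (5), append the vectors $-\Phi(x_j^{\rm te})/n_{\rm te}$, which have norm at most $R/n_{\rm te}$ and means adding up to $-\mu(\mathrm P_{\rm te})$. ∎

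## 4 Risk Estimates

We use the same linearity condition as the chapter (Assumption 1.6).

**Assumption 6** *There are feature maps $\Psi(x)$ and $\Upsilon(x,y)$, with $\|\Upsilon(x,y)\|\le R$, such that every loss in the class $\mathcal G$ can be written as*

$$l(x,y,\theta)=\langle\Upsilon(x,y),\Lambda_\theta\rangle,\qquad l(x,\theta)=\langle\Psi(x),\Theta_\theta\rangle,\qquad\|\Lambda_\theta\|,\|\Theta_\theta\|\le C.$$

**Theorem 7 (Transductive bound)** *Let Assumptions 1 and 6 hold. Fix the covariates and the weights, and suppose that*

$$D:=\frac1{n_{\rm tr}}\sum_i\beta_i\Psi(x_i^{\rm tr})-\frac1{n_{\rm te}}\sum_j\Psi(x_j^{\rm te})$$

*satisfies $\|D\|\le\epsilon$. With probability at least $1-\delta$ over independent labels $y_i^{\rm tr}\sim\mathrm P(\cdot\,|x_i^{\rm tr})$,*

$$\sup_{l(\cdot,\cdot,\theta)\in\mathcal G}|\Delta(\theta)|\le\frac{\sqrt{2\log(2/\delta)}\;CR}{\sqrt M}+C\epsilon. \tag{6}$$

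**Proof:** Put $Z_i:=\beta_i\Upsilon(x_i^{\rm tr},y_i^{\rm tr})/n_{\rm tr}$ and $S:=\sum_i(Z_i-\mathbf EZ_i)$. Adding and subtracting $\frac1{n_{\rm tr}}\sum_i\beta_i\,l(x_i^{\rm tr},\theta)$ gives

$$\Delta(\theta)=\langle S,\Lambda_\theta\rangle+\langle D,\Theta_\theta\rangle. \tag{7}$$

Hence $|\Delta(\theta)|\le C\|S\|+C\epsilon$ for all losses in $\mathcal G$ simultaneously. Now apply Lemma 4 with $c_i=|\beta_i|R/n_{\rm tr}$, for which $\sigma=R/\sqrt M$. ∎

The bound (6) is smaller than (1) by $2CR/\sqrt M$ at every confidence level, so Corollary 1.9 follows at full strength. Bounding the two terms of (7) separately gives Lemmas 1.8 and 1.7.

## 5 The Connection to Earlier Concentration Arguments

### 5.1 Bounded differences

Let $S$ be the centered sum in Lemma 4. Passing from a supremum over linear losses to $\|S\|$, as in (7), is standard, and already makes symmetrization unnecessary. The usual continuation shows that $\mathbf E\|S\|\le\sigma$ by a second moment calculation, and then applies the inequality of McDiarmid [1989] to $\|S\|$. This yields the radius $\sigma(1+\sqrt{2\log(1/\delta)})$. See Boucheron et al. [2013, Example 6.3] for the method, Tolstikhin et al. [2017, Proposition A.1] for kernel means, and Segovia-Martín et al. [2023, Theorem 4.1] for a variant of KMM.

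That argument is brief when McDiarmid's inequality is quoted, but the quoted inequality contains most of the work. The table lists what each route needs once the standard proof of that inequality is included.

| Step | Gretton et al. | Textbook route | This paper |
|---|---|---|---|
| Second sample and symmetrization | yes | no | no |
| Separate bound on the expected deviation | yes | yes | no |
| Doob martingale of a nonlinear statistic | yes | yes | no |
| Conditional ranges of its increments | yes | yes | no |
| Convexity and a two-point estimate | yes | yes | yes |
| Iteration and Markov's inequality | yes | yes | yes |

The last two rows are the steps Hoeffding [1963] uses for sums of real numbers. To handle vectors we add only an expansion of $\|u+Z\|^2$ and a projection onto a unit vector.

### 5.2 Centered vector inequalities

Pinelis [1994, Theorem 3.5] gives (3) under the hypothesis $\|Z_i-\mathbf EZ_i\|\le c_i$. Juškevičius and Šileikis [2026] reprove and refine this by comparing each centered increment with a fair sign. Their Lemma 6 is the closest antecedent of Lemma 3, and the affine majorant in its proof is equivalent to our Jensen step below.

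In KMM we know only that $\|Z_i\|\le c_i$, and the centered norm can be arbitrarily close to $2c_i$. Direct use of the centered inequality therefore gives the factor $2\sqrt{2\log(2/\delta)}$. This is worse than the factor in (1) whenever $\delta<2e^{-2}\approx0.27$. Lemma 3 avoids the loss by rounding about the center of the ball that contains $Z$, wherever the mean of $Z$ lies.

The statement (5) appears in Yu and Szepesvári [2012, equation (10)], who attribute it to Pinelis's theorem without discussing centering. Lemma 4 justifies the constant they state.

## 6 Conclusion

The transductive risk bound and the mean matching bounds for KMM all follow from inequality (2). Because the argument controls the norm of the deviation directly, it never needs to estimate the expected deviation. This removes one stage of the earlier proofs, together with the additive constants that stage introduced.

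## 7 Proofs

**Proof of Theorem 2:** The marginal polytope is the image of $\mu$, so only injectivity needs proof. For a nonempty closed set $A$, use universality to choose $w_n$ with

$$\sup_x\big|\langle w_n,\Phi(x)\rangle-e^{-n\,d(x,A)}\big|\le1/n.$$

By bounded convergence, $\mathrm P(A)=\lim_n\langle w_n,\mu(\mathrm P)\rangle$ for every $\mathrm P$. Thus $\mu(\mathrm P)$ determines $\mathrm P$ on the closed sets. These form a $\pi$-system generating the Borel sets, so $\mu(\mathrm P)$ determines $\mathrm P$. ∎

**Proof of Lemma 3:** We may assume $c>0$. Write $u=rv$ with $r=\|u\|$ and $\|v\|=1$. Given $Z$, draw a sign $s=\pm1$ with probabilities $\frac12(1\pm\langle v,Z\rangle/c)$. Then $\mathbf E[cs\,|\,Z]=\langle v,Z\rangle$, and so

$$\|u+Z\|^2\le r^2+2r\langle v,Z\rangle+c^2=\mathbf E\big[(r+cs)^2\,\big|\,Z\big].$$

The function $q\mapsto\cosh\sqrt q=\sum_{k\ge0}q^k/(2k)!$ is increasing and convex on $[0,\infty)$. Jensen's inequality therefore gives

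$$\mathbf E\cosh\|u+Z\|\le\mathbf E\cosh(r+cs).$$

Let $h(a):=\log\mathbf Ee^{as}$. We have $h(0)=0$ and $h'(0)=\mathbf Es$, and $h''=1-(h')^2\le1$ because $s^2=1$. Hence $h(\pm c)\le\pm c\,\mathbf Es+c^2/2$, and

$$\mathbf E\cosh(r+cs)=\tfrac12\big(e^{r+h(c)}+e^{-r+h(-c)}\big)\le e^{c^2/2}\cosh(r+c\,\mathbf Es).$$

Finally, $|r+c\,\mathbf Es|=|\langle v,u+\mathbf EZ\rangle|\le\|u+\mathbf EZ\|$. ∎

**Proof of Lemma 4:** We may assume $\sigma>0$. Let $S_j:=\sum_{i\le j}(Z_i-\mathbf EZ_i)$ and $\lambda>0$. Hold $Z_1,\dots,Z_{j-1}$ fixed and apply Lemma 3 with $Z=\lambda Z_j$ and $u=\lambda(S_{j-1}-\mathbf EZ_j)$. By independence,

$$\mathbf E\cosh\|\lambda S_j\|\le e^{\lambda^2c_j^2/2}\,\mathbf E\cosh\|\lambda S_{j-1}\|.$$

Since $S_0=0$, iteration gives $\mathbf E\cosh\|\lambda S_n\|\le e^{\lambda^2\sigma^2/2}$. For $t>0$, Markov's inequality and $\cosh(\lambda t)\ge e^{\lambda t}/2$ yield

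$$\mathrm P\{\|S_n\|\ge t\}\le2e^{\lambda^2\sigma^2/2-\lambda t}.$$

With $t=\sigma\sqrt{2\log(2/\delta)}$ and $\lambda=t/\sigma^2$, the right-hand side equals $\delta$. ∎
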